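# More Tasks, Less Regret: Tight Bounds for Hierarchical Surrogates in Multi-Task Controller Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers are often tuned for several closed-loop costs, and hierarchical surrogates share one model of the closed loop between these tasks. Their known regret bound over $T$ episodes, $\tilde O(\sqrt T)$, is no better than that of black-box Bayesian optimization. We determine how far it can be improved, for every task sequence and up to polylogarithmic factors. We assume a closed-loop map in the function space of the squared exponential kernel, Gaussian disturbances, and a fixed episode length. The costs are smooth, grow quadratically around an interior optimum, and respond to disturbances to first order.

The regret is then governed by an interpolation constant of the optimal parameters. One learning rule attains this constant without knowing it, and no learner does better on both the given system and one nearby system. With $m$ tasks and $p$ parameters, the best possible rate is $T^{1/(N+2)}$, where $N$ is the largest integer with $\binom{N+p}{p}\le m$. It is attained by interleaved tasks whose optima are about $T^{-1/(2N+4)}$ apart. Enough random tasks whose optima fill a box give polylogarithmic regret. In contrast, learners that observe only noisy costs cannot guarantee regret $o(\sqrt T)$ for any task sequence.

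## I. Introduction

The performance of a model predictive controller, like that of most feedback laws, depends on parameters that are tuned in closed-loop experiments. The tuning must be repeated whenever the performance criterion changes. Hirt, Theiner, Pfefferkorn, and Findeisen [1] proposed to learn the parameter-dependent closed-loop map with Gaussian processes (GPs) and to evaluate every criterion by rolling out this one model. In their simulations, this hierarchical surrogate outperforms both single-task and multi-task Bayesian optimization (BO). Their regret bound, $O(\sqrt T\log^{d+1}T)$ for GP input dimension $d$, only matches black-box BO [2] and shows no benefit from having several tasks.

We show that the total regret over several tasks can be far smaller than the regret of one task. Locating an optimum requires the derivative of the closed loop with respect to the parameters. With one task, this derivative can only be measured by detuning the controller. With several tasks, the optimal controllers already differ, and their trajectories supply finite differences for free. The scalar costs do not, because each is stationary at its own optimum.

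Bounds of order $\sqrt T$ are known for kernelized control with changing costs [3] and for contextual and multi-task BO [4], [5]. For a single objective this order is necessary [6]–[8], even under strong convexity [9]. The closest results in control concern one task and a finite-dimensional model. There, the regret is polylogarithmic if data from the optimal controller identify that controller [10]–[12], and in linear-quadratic problems it is of order $\sqrt T$ otherwise [11]. We give a quantitative, nonparametric counterpart in which infinitely many intermediate rates occur. It is known in other models that diversity can replace exploration [13], [14] and that optimism can be suboptimal [15]. The term $\rho^{-2}$ in Theorem 4 parallels the inverse-square law for pricing with offline data [16]. To our knowledge, neither the characterization nor the dependence on the number of tasks found here was known.

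Under the assumptions of Section II, our contributions are: 1) upper and lower regret bounds for every task sequence that match up to polylogarithmic factors, 2) a $\sqrt T$ lower bound for every task sequence when only costs are observed, 3) the best regret exponent for each fixed number of tasks, together with a worse lower bound for optimistic learners on cyclic schedules, and 4) the sharp number of random tasks at which the exponent drops to zero.

Section II fixes the setting. Section III proves the general bounds, and Section IV evaluates them for concrete task families.

## II. Fundamentals

We first state the learning problem and then collect the facts about GP regression that we need.

### A. Problem Formulation

Let $\Theta\subset\mathbb R^p$ be a compact box. An episode with parameter $\theta\in\Theta$ starts at a fixed $x_0$ and runs for $K\ge2$ steps according to
$$z_{k+1}=(x_{k+1},u_k)=f(x_k,\theta)+(w_k,0).$$
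The closed-loop map $f$ is unknown, and the $w_k\sim\mathcal N(0,\sigma^2I)$ are independent, with $\sigma>0$.

A task is a stage cost. A sequence $\ell_1,\dots,\ell_T$ of tasks is fixed in advance. In episode $t$, the learner is told $\ell_t$, selects $\theta_t$, and observes the trajectory. As in the analysis of [1], the objective $J_t^f(\theta)=\sum_{k=1}^K\ell_t(z_k)$ is evaluated along the disturbance-free rollout. We write $J_t=J_t^f$ and
$$r_t=J_t(\theta_t)-\min_\Theta J_t,\qquad R_T=\sum_{t=1}^Tr_t .$$

Let $\mathcal H$ denote the reproducing kernel Hilbert space of $\exp(-|\xi-\xi'|^2/2)$, on a Euclidean space of the appropriate dimension.

**Assumption 1 (Smoothness).** Each component of $f$ has $\mathcal H$-norm at most $B$, and $x_0\in[-B,B]^{n_x}$. The stage costs are uniformly bounded in $C^3$ on every compact set.

The condition on $f$ is that of [1]. If $\|h\|_{\mathcal H}\le1$, then $|h|\le1$, $|\nabla h|\le1$, and each higher derivative is bounded. Hence the $J_t$ are uniformly bounded in $C^3(\mathbb R^p)$.

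**Assumption 2 (Regular Optima).** For some $\alpha>0$, each $J_t$ has a minimizer $\theta_t^*$ at distance at least $\alpha$ from $\partial\Theta$, and $J_t(\theta)-J_t(\theta_t^*)\ge\alpha|\theta-\theta_t^*|^2$ on $\Theta$.

This assumption is additional to those of [1]. It does not require convexity.

**Assumption 3 (Sensitivity).** There are $\kappa>0$ and a finite list of maps $\psi:\mathbb R^{n_x}\to\mathbb R^{n_x}$ with components in $\mathcal H$ such that, for each $t$, some listed $\psi$ satisfies
$$\Big|\tfrac{d}{da}J_t^{f+a(\psi,0)}(\theta_t^*)\big|_{a=0}\Big|\ge\kappa .$$

This excludes tasks, such as perfect tracking, whose cost does not respond to disturbances to first order. It is needed only for lower bounds. Section IV-A gives an example satisfying all three assumptions.

Throughout, $T$ is sufficiently large. Constants $C,c>0$ may depend on the dimensions, $K$, $\sigma$, $\Theta$, and the data in the assumptions, but not on $T$. We write $a\lesssim b$ if $a\le C(\log T)^qb$ with $q$ depending only on the dimensions, and $a\approx b$ if also $b\lesssim a$. For a box $S$, $\|h\|_S$ is the $L^2$ norm under the uniform distribution. We set $\mathrm Dg=(g,\nabla g)$.

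### B. Gaussian Process Regression

Let $\omega(\xi)=\exp(-|\xi|^2/2)$. The functions $\omega(\xi)\xi^{\mathbf j}/\sqrt{\mathbf j!}$, over multi-indices $\mathbf j$, form an orthonormal basis of $\mathcal H$ [17, Sec. 4.4]. Let $\mathcal P_N$ be the polynomials of degree at most $N$, and let $N_T=\lceil\log T\rceil$.

**Lemma 1 (Polynomial Structure).** Fix a box $S$ and an integer $j$. Let $\|h\|_{\mathcal H}\le1$, and let $\omega P$ be the orthogonal projection of $h$ onto $\omega\mathcal P_N$.

(a) $\|h-\omega P\|_{C^j(S)}\le C^{N+1}/\sqrt{N!}$, which is at most $T^{-3}$ for $N=N_T$.

(b) $\|h\|_{C^j(S)}\lesssim\|h\|_S+T^{-3}$.

(c) The unit ball of $\mathcal H$ has a $1/T$-net in $C^0(S)$ of log-cardinality $\lesssim1$.

*Proof.* By Cauchy–Schwarz, the tail of the power series of $h/\omega$ is at most $(\sum_{n>N}R^{2n}/n!)^{1/2}$ at complex points with $|\xi|\le R$. Cauchy's estimates give (a). For (b), apply the Markov and Nikolskii inequalities to $P$ with $N=N_T$. For (c), discretize the coefficients of $P$. ∎

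We use the GP posterior mean with zero prior mean and unit noise parameter.

**Lemma 2 ([18, Ch. 3]).** Suppose a function of $\mathcal H$-norm at most $B$ is observed at predictable inputs $\xi_i$ with conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-\delta$, for all sample sizes, the error $h$ of the posterior mean satisfies
$$\|h\|_{\mathcal H}^2+\sum_ih(\xi_i)^2\le\Big(B+\sigma\sqrt{\log\det(I+\mathbf K)+2\log(1/\delta)}\Big)^2,$$
where $\mathbf K$ is the kernel matrix.

## III. Regret of the Hierarchical Surrogate

We introduce the complexity of a task sequence, give a learning rule that attains it, and show that it cannot be improved.

### A. Complexity of a Task Sequence

**Definition 1.** A pair $(b,g)$, with $b\le T$ and $g\in\mathcal H$ a function of $\theta$, is *admissible* if $\|g\|_{\mathcal H}\le1$ and $\sum_{t\le b}g(\theta_t^*)^2\le1$. Its *value* is
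$$v=\min\Big\{\|g\|_\Theta^{-2},\ \sum_{t\le b}|\nabla g(\theta_t^*)|^2\Big\}.$$
Let $V_T=V_T(f)$ be the larger of $1$ and the supremum of all values.

An admissible $g$ represents a model error that optimal operation does not reveal. The first entry of the minimum is the cost of detecting it by exploration, and the second is the cost of ignoring it. This is a modulus of continuity in the spirit of [19]. It depends on the closed loop only through the optima.

Clearly $v\le T$. Lemma 1(b) therefore gives, for each fixed $j$,
$$\|g\|_{C^j(\Theta)}\lesssim v^{-1/2}. \tag{1}$$
Hence $v\lesssim T/v$, so $V_T\lesssim\sqrt T$ always.

Define
$$Q_t^*(g)=\|g\|_{\mathcal H}^2+2V_T\|g\|_\Theta^2+\sum_{i<t}g(\theta_i^*)^2,\qquad \nu_t^*=\sup_{Q_t^*(g)\le1}|\mathrm Dg(\theta_t^*)| .$$
If $Q_{b+1}^*(g)\le1$, then $(b,g)$ is admissible and $\|g\|_\Theta^{-2}>V_T$, so its gradient sum is at most $V_T$. By homogeneity,
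$$\sum_{t\le b}|\mathrm Dg(\theta_t^*)|^2\le2V_T\,Q_{b+1}^*(g)\qquad\text{for all }g\in\mathcal H. \tag{2}$$

**Lemma 3 (Cumulative Uncertainty).** $\sum_{t\le T}(\nu_t^*)^2\lesssim V_T$.

*Proof.* By Lemma 1(a), we may restrict the supremum to $E=\omega\mathcal P_{N_T}$, at the price of a constant factor and an additive $T^{-3}$. On $E$, the $Q_t^*$ are increasing matrices between $I$ and $4TI$, and $\dim E\lesssim1$.

Following the determinant-doubling device of [20], split time into $\lesssim1$ intervals $[a,b]$ on which $\lfloor\log_2\det Q_t^*\rfloor$ is constant. On such an interval, $Q_{b+1}^*\preceq2Q_b^*\preceq4Q_a^*$. Let $(g_j)$ be a $Q_a^*$-orthonormal basis of $E$. For $t\in[a,b]$, the squared supremum is at most $\sum_j|\mathrm Dg_j(\theta_t^*)|^2$. By (2), the interval contributes at most $8V_T\dim E$. ∎

**Lemma 4 (Stability).** There is $\Lambda\lesssim1$ such that, if $\max_t|\theta_t'-\theta_t^*|\le(4p\Lambda\sqrt{V_T})^{-1}$, then the complexity of the sequence $(\theta_t')$ is $\lesssim V_T$.

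*Proof.* Fix $b$. On $\mathcal P_{N_T}$, define the norm
$$[P]^2=\|\omega P\|_{\mathcal H}^2+V_T\|P\|_\Theta^2+\sum_{t\le b}P(\theta_t^*)^2,$$
and define $[P]'$ by using $\theta_t'$ in the last sum. The basis gives $\|\omega\,\partial_iP\|_{\mathcal H}\le\sqrt{N_T}\|\omega P\|_{\mathcal H}$. Together with Markov's inequality and (2), this yields $[\partial_iP]\le\Lambda\sqrt{V_T}\,[P]$ for some $\Lambda\lesssim1$. By Taylor's formula and Minkowski's inequality,
$$\Big(\sum_{t\le b}|P(\theta_t')-P(\theta_t^*)|^2\Big)^{1/2}\le\sum_{\mathbf j\ne0}\frac{(4p)^{-|\mathbf j|}}{\mathbf j!}[P]\le\frac{[P]}3 .$$
The two norms are thus equivalent, and $[\partial_iP]'\lesssim\sqrt{V_T}\,[P]'$.

Now let $(b,g)$ be admissible for $(\theta_t')$ with value $v\ge V_T$. Its projection $\omega P$ has $[P]'\le C$ by Lemma 1(a). Hence $v\le\sum_{t\le b}|\nabla g(\theta_t')|^2\lesssim V_T$. ∎

### B. Learning Rule and Upper Bound

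Let $\hat\mu_t$ be the posterior mean fitted to all transitions before episode $t$, and let $\hat J_t=J_t^{\hat\mu_t}$. This is the surrogate of [1]. Our rule has *probing* and *tuning* episodes. Let $n_t$ be the number of probing episodes before $t$, and $G_t$ the set of tuning episodes before $t$. Define
$$Q_t(g)=\|g\|_{\mathcal H}^2+n_t\|g\|_\Theta^2+\sum_{i\in G_t}g(\theta_i)^2,$$
$$\chi_t(\theta)=\sup_{Q_t(g)\le1}|g(\theta)|,\qquad \nu_t(\theta)=\sup_{Q_t(g)\le1}|\mathrm Dg(\theta)|,\qquad S_t=\sum_{i\in G_t}\nu_i(\theta_i)^2 .$$
Set $\beta_0=(\log T)^{q_0}$ and $n_0=\beta_0^4$, with $q_0$ large in terms of the dimensions, and choose any $\beta\in[0,\beta_0]$. In episode $t$:

1) If $n_t<n_0+S_t$, probe: draw $\theta_t$ uniformly from $\Theta$.
2) Otherwise, tune: select $\theta_t\in\arg\min_\Theta(\hat J_t-\beta\chi_t)$.

The rule thus probes once per unit of accumulated uncertainty about values and gradients. For $\beta=0$, tuning uses only the mean rollout.

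**Lemma 5 (Surrogate Error).** Under Assumption 1, with probability at least $1-1/T$, the error $\Delta_t=\hat J_t-J_t$ satisfies
$$|\Delta_t|\lesssim\chi_t,\qquad|\nabla\Delta_t|\lesssim\nu_t,\qquad\|\nabla^2\Delta_t\|\lesssim n_t^{-1/2}$$
on $\Theta$ in every tuning episode. The hidden logarithmic powers do not depend on $q_0$.

*Proof.* With probability at least $1-T^{-2}$, all training inputs satisfy $|\xi|^2\le C\log T$. At such an input, the squared basis functions of degree above $C'\log T$ sum to a Poisson tail probability, which is below $T^{-2}$ for large $C'$. So $\mathbf K$ is the sum of two positive semidefinite matrices, one of rank $\lesssim1$ and one of trace at most $1$. Hence $\log\det(I+\mathbf K)\lesssim1$. By Lemma 2 with $\delta=T^{-2}$, each component $h$ of $\hat\mu_t-f$ satisfies
$$\|h\|_{\mathcal H}^2+\sum h(\xi_i)^2\lesssim1. \tag{3}$$

Let $\mathcal X=[-B-1,B+1]^{n_x}$, and let $x_{i,1}$ be the state after one step of episode $i$. Given the past and $\theta_i$, it has density at least $c$ on $\mathcal X$. Since $K\ge2$, the pair $(x_{i,1},\theta_i)$ is a training input. For fixed $\phi$ in the unit ball of $\mathcal H$, put
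$$Y_i=\phi(x_{i,1},\theta_i)^2\,\mathbf 1\{x_{i,1}\in\mathcal X\}\in[0,1],$$
and let $\bar Y_i$ be its expectation given the earlier episodes. Then $\exp\sum_i(\bar Y_i/2-Y_i)$ is a supermartingale. Ville's inequality and a union bound over the net of Lemma 1(c) give
$$\sum_{i<t}\bar Y_i\lesssim1+\sum_{i<t}Y_i$$
for all $t$ and $\phi$, with probability at least $1-T^{-2}$.

The kernel is a product kernel. Hence $h(x,\cdot)$, $h(\cdot,\theta)$, and $\partial_{\theta_j}h(\cdot,\theta)$ have $\mathcal H$-norm at most $\|h\|_{\mathcal H}$. Taking $\phi=h/\|h\|_{\mathcal H}$ and using (3), we obtain
$$\int_{\mathcal X}Q_t\big(h(x,\cdot)\big)\,dx\lesssim1 .$$
It follows that $\|h(\cdot,\theta)\|_{\mathcal X}\lesssim\chi_t(\theta)$, $\|\nabla_\theta h(\cdot,\theta)\|_{\mathcal X}\lesssim\nu_t(\theta)$, and $\|h\|_{\mathcal X\times\Theta}\lesssim n_t^{-1/2}$. Testing with a kernel section shows $\nu_t\ge\chi_t\ge T^{-1/2}$. So Lemma 1(b) gives
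$$\|h(\cdot,\theta)\|_{C^1(\mathcal X)}\lesssim\chi_t(\theta),\quad\sup_{\mathcal X}|\nabla_\theta h(\cdot,\theta)|\lesssim\nu_t(\theta),\quad\|h\|_{C^3(\mathcal X\times\Theta)}\lesssim n_t^{-1/2}. \tag{4}$$

Since $n_t\ge n_0$, the last norm is at most $1$. The rollouts $x_k^\lambda(\theta)$ of $f_\lambda=f+\lambda(\hat\mu_t-f)$, $\lambda\in[0,1]$, therefore stay in $\mathcal X$. By the chain rule,
$$\partial_\lambda J_t^{f_\lambda}(\theta)=\sum_{k<K}A_k(\lambda,\theta)\,(\hat\mu_t-f)\big(x_k^\lambda(\theta),\theta\big),$$
where the row vectors $A_k$ and the states $x_k^\lambda$ are bounded in $C^2(\Theta)$. Differentiate up to twice in $\theta$, insert (4), and integrate over $\lambda$. ∎

Lemma 1(b) also shows that
$$Q_t(g)\le1\quad\Longrightarrow\quad\|g\|_{C^2(\Theta)}\lesssim n_t^{-1/2}. \tag{5}$$

**Lemma 6 (One Tuning Episode).** Under Assumptions 1 and 2, on the event of Lemma 5, every tuning episode satisfies
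$$\alpha|\theta_t-\theta_t^*|^2\le r_t\lesssim\nu_t(\theta_t)^2\lesssim\nu_t(\theta_t^*)^2 .$$

*Proof.* Let $s=|\theta_t-\theta_t^*|$ and $\nu=\min\{\nu_t(\theta_t),\nu_t(\theta_t^*)\}$. The selection rule gives
$$r_t\le|\Delta_t(\theta_t)-\Delta_t(\theta_t^*)|+\beta\sup_{Q_t(g)\le1}|g(\theta_t)-g(\theta_t^*)| .$$
Expand both terms around the point that attains $\nu$. By Lemma 5 and (5),
$$r_t\lesssim\beta_0\big(\nu s+n_0^{-1/2}s^2\big),$$
with a logarithmic power independent of $q_0$. For large $q_0$, the full coefficient of $s^2$ is at most $\alpha/2$. Since $\alpha s^2\le r_t$, we get $r_t\lesssim\nu^2$ and $s\lesssim\nu$. Finally, $\nu_t$ is $C$-Lipschitz, so $\nu_t(\theta_t)\le\nu_t(\theta_t^*)+Cs\lesssim\nu_t(\theta_t^*)$. ∎

**Theorem 1 (Upper Bound).** Under Assumptions 1 and 2, the rule satisfies $R_T\lesssim V_T$ with probability at least $1-1/T$, and hence in expectation. For $\beta=\beta_0$, it satisfies $R_T\lesssim\sqrt T$ in the same sense under Assumption 1 alone.

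*Proof.* There are at most $n_0+S_{T+1}+1$ probing episodes, each with regret at most $C$. By Lemma 6, $R_T\lesssim1+S_{T+1}$.

In a tuning episode, $S_t\le n_t$ and $\nu_t^2\le2$. So the tuning episodes with $n_t<2V_T$ contribute at most $2V_T+2$ to $S_{T+1}$. Consider one with $n_t\ge2V_T$, and let $Q_t(g)\le1$. With suprema taken over $\Theta$, (5) and Lemma 6 give
$$\sum_{i<t}g(\theta_i^*)^2\le n_t\sup g^2+2\sum_{i\in G_t}g(\theta_i)^2+2\sup|\nabla g|^2\sum_{i\in G_t}|\theta_i-\theta_i^*|^2\lesssim1+\frac{S_t}{n_t}\lesssim1 .$$
Thus $Q_t^*\lesssim Q_t$, and $\nu_t(\theta_t)\lesssim\nu_t(\theta_t^*)\lesssim\nu_t^*$. Lemma 3 yields $S_{T+1}\lesssim V_T$.

For the second claim, Lemma 5 gives $|\Delta_t|\le\beta_0\chi_t$, so $r_t\le2\beta_0\chi_t(\theta_t)$ when tuning. The quantity $\chi_t^2$ is at most the GP posterior variance given the earlier tuning parameters. These variances sum to $\lesssim1$ [2], so tuning costs $\lesssim\sqrt T$. Moreover, (5) gives $\nu_t^2\lesssim1/(1+S_t)$ when tuning. Hence $S_{t+1}^2-S_t^2\lesssim1$, and probing also costs $\lesssim\sqrt T$. ∎

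### C. Lower Bounds

Call $f'$ a *neighbor* of $f$ if each component of $f'-f$ has $\mathcal H$-norm at most $1$ and $f'$ satisfies Assumption 2 with $\alpha/2$ for the same tasks. Denote its optima by $\theta_t'$. For a given learner, let
$$\mathcal R(f,f')=\max\{\mathbb E_fR_T,\ \mathbb E_{f'}R_T\}.$$
In all lower bounds, the learner may know the pair $\{f,f'\}$ and the whole task sequence. We use the two-point method with information controlled by regret, as in [21].

**Lemma 7 (Two Systems).** Let Assumptions 1 and 2 hold.

(a) If $\|J'-J_t\|_{C^2(\Theta)}$ is below a small constant, then $J'$ satisfies Assumption 2 with $\alpha/2$. Its minimizer obeys $c|\nabla J'(\theta_t^*)|\le|\theta'-\theta_t^*|\le C|\nabla J'(\theta_t^*)|$.

(b) If $f'$ is a neighbor and the laws of the first $b$ episodes satisfy $\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})\le1$, then $\mathcal R(f,f')\ge c\sum_{t\le b}|\theta_t'-\theta_t^*|^2$.

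*Proof.* (a) Let $\eta$ be the $C^2$ distance. We have $\nabla^2J_t(\theta_t^*)\succeq2\alpha I$. By the $C^3$ bound, $\alpha I\preceq\nabla^2J'\preceq CI$ on a ball of fixed radius around $\theta_t^*$. Any minimizer of $J'$ lies within $\sqrt{2\eta/\alpha}$ of the center. This gives the two inequalities, and the growth condition inside the ball. Outside the ball, for small $\eta$,
$$J'(\theta)-J'(\theta')\ge\alpha|\theta-\theta_t^*|^2-2\eta\ge\tfrac\alpha2|\theta-\theta'|^2 .$$

(b) Let $\Sigma$ be the sum. For any $\theta_1,\dots,\theta_b$, the two regrets add up to at least $\alpha\Sigma/4$. Apply the Bretagnolle–Huber inequality $\mathbb P_f(F)+\mathbb P_{f'}(F^c)\ge\frac12\exp(-\mathrm{KL})$ to the event $F$ that the regret of these episodes for $f$ is at least $\alpha\Sigma/8$. ∎

**Lemma 8 (Hidden Perturbation).** Let Assumptions 1–3 hold, let $(b,g)$ be admissible, and let $M\ge1$. There is a neighbor $f'$ with $|\theta_t'-\theta_t^*|\le CM^{-1/2}|\mathrm Dg(\theta_t^*)|$ for all $t$, such that every learner with $\mathbb E_f\sum_{t\le b}g(\theta_t)^2\le M$ has
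$$1+\mathcal R(f,f')\ge\frac cM\sum_{t\le b}|\nabla g(\theta_t^*)|^2 .$$

*Proof.* For a listed $\psi$, let $\Psi_t(\theta,a)=J_t^{f+a(\psi,0)}(\theta)$ and $\kappa_t=\partial_a\Psi_t(\theta_t^*,0)$. By Assumption 3, we can choose $\psi$ so that
$$\sum_{t\le b}\kappa_t^2|\nabla g(\theta_t^*)|^2\ge c\sum_{t\le b}|\nabla g(\theta_t^*)|^2 .$$
Put $\epsilon=c_0M^{-1/2}$ with $c_0$ small, and
$$f'(x,\theta)=f(x,\theta)+\epsilon g(\theta)\,(\psi(x),0).$$
Its costs $J_t'(\theta)=\Psi_t(\theta,\epsilon g(\theta))$ are within $C\epsilon$ of $J_t$ in $C^2$, so $f'$ is a neighbor. Since $\nabla J_t(\theta_t^*)=0$,
$$\nabla J_t'(\theta_t^*)=\epsilon\kappa_t\nabla g(\theta_t^*)+O\big(\epsilon|g(\theta_t^*)|\big).$$
Lemma 7(a) gives the stated bound on $|\theta_t'-\theta_t^*|$. With admissibility, it also gives
$$\sum_{t\le b}|\theta_t'-\theta_t^*|^2\ge c\epsilon^2\Big(\sum_{t\le b}|\nabla g(\theta_t^*)|^2-C\Big).$$
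The two systems differ only in the means of Gaussian transitions. Hence $\mathrm{KL}\le CK\epsilon^2M/\sigma^2\le1$, and Lemma 7(b) applies. ∎

**Theorem 2 (Matching Lower Bound).** Under Assumptions 1–3, there is a neighbor $f'$ with $V_T(f')\lesssim V_T(f)$ such that every learner has $1+\mathcal R(f,f')\gtrsim V_T(f)$.

*Proof.* We may assume $V_T>1$. Take an admissible pair of value $v\ge V_T/2$. A learner with $\mathbb E_fR_T>v$ already satisfies the bound. For any other learner, (1) and Assumption 2 give
$$\mathbb E_f\sum_{t\le b}g(\theta_t)^2\le2+2\sup_\Theta|\nabla g|^2\,v/\alpha\lesssim1 .$$
So Lemma 8 applies with some $M\lesssim1$ that does not depend on the learner. By (1), $\max_t|\theta_t'-\theta_t^*|\lesssim(Mv)^{-1/2}$. After enlarging $M$ by a polylogarithmic factor, Lemma 4 gives $V_T(f')\lesssim V_T(f)$. ∎

The next result covers single-task and multi-task black-box BO, whatever kernel is used to couple the tasks.

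**Theorem 3 (Cost-Only Feedback).** Let Assumptions 1 and 2 hold. Suppose the learner observes only $J_t(\theta_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Then there is a neighbor $f'$ such that every learner has $\mathcal R(f,f')\ge c\sqrt T$.

*Proof.* Let $f'(x,\theta)=f(x,\theta+\zeta)$ with $|\zeta|=c_0T^{-1/4}$. Translation is continuous in $\mathcal H$, and $J_t'(\theta)=J_t(\theta+\zeta)$. By Lemma 7(a), $f'$ is a neighbor and $|\theta_t'-\theta_t^*|\ge c|\zeta|$. Stationarity at $\theta_t^*$ gives
$$|J_t'(\theta)-J_t(\theta)|\le C|\zeta|\big(|\theta-\theta_t^*|+|\zeta|\big).$$
Hence $\mathrm{KL}\le C(|\zeta|^2\,\mathbb E_fR_T+T|\zeta|^4)$. For small $c_0$, either $\mathbb E_fR_T>\sqrt T$ or $\mathrm{KL}\le1$. In the second case, Lemma 7(b) gives $\mathcal R(f,f')\ge cT|\zeta|^2$. ∎

Up to polylogarithmic factors, the attainable regret is therefore $V_T$ with trajectory data, while it is at least $\sqrt T$ with costs alone. It remains to compute $V_T$.

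## IV. Results for Task Families

We first show that all configurations of optima used below arise from ordinary quadratic costs.

### A. An Example

Consider $p$ decoupled copies of $x_{k+1}=x_k+u_k$, with $u_k=-\theta x_k$, $x_0=1$, and $\theta\in[1/2,3/2]$. Each copy has its own gain $\theta$ and its own weight $\varrho$ in the stage cost $x^2+\varrho u^2$. The cost of one copy is $F+\varrho U$, where
$$F(\theta)=\sum_{k=1}^K(1-\theta)^{2k},\qquad U(\theta)=\theta^2\sum_{k=0}^{K-1}(1-\theta)^{2k}.$$
Here $F''\ge2$, $F'(1)=0$, and $U'(1)=2$. For $\varrho\in[\varrho_0,2\varrho_0]$ with $\varrho_0$ small, the cost is strongly convex, and its minimizer lies slightly below $1$ and has negative derivative in $\varrho$. All states at this minimizer are positive, so the cost has positive derivative with respect to a constant disturbance $\psi$.

Linear and constant maps do not belong to $\mathcal H$. However, $\mathcal H$ is dense in $C^3$ on compact sets, and the properties above survive small $C^3$ perturbations of $f$ and $\psi$. We obtain one closed-loop map satisfying Assumptions 1–3 uniformly in the weights. By the inverse function theorem, every point of some box $\Theta_0$ is the optimum of one of these tasks.

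### B. A Fixed Number of Tasks

Fix $m$, and let $N$ be the largest integer with $\binom{N+p}{p}\le m$. In this subsection, constants and logarithmic powers may also depend on $m$ and on the set $A$ below. Let $\|\cdot\|_*$ be the $L^2$ norm under the empirical distribution of $\theta_1^*,\dots,\theta_T^*$.

**Lemma 9 (Descent Through Derivatives).** Suppose there are at most $m$ distinct optima. For every $\tau$ below a small constant, there is $g$ with
$$\|g\|_{\mathcal H}\le1,\qquad\|g\|_*\le\tau^{N+1},\qquad\|\nabla g\|_*=c\tau^N .$$
The constants do not depend on the locations or frequencies of the optima.

*Proof.* Since $\dim\mathcal P_{N+1}>m$, some $P\in\mathcal P_{N+1}$ with unit coefficient norm vanishes at all optima. Let $a_k=\max_{|\mathbf j|=k}\|\partial^{\mathbf j}P\|_*$, so $a_0=0$. The Taylor coefficients of $P$ at any point of $\Theta$ have norm at least $c$. Hence $a_k\ge c_0$ for some $k\le N+1$.

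Take the least $k$ with $a_k\ge c_0\tau^{N+1-k}$. Then $k\ge1$, and some derivative $P_1$ of $P$ of order $k-1$ satisfies
$$\|P_1\|_*<c_0\tau^{N+2-k},\qquad\|\nabla P_1\|_*\ge c_0\tau^{N+1-k}.$$
For small $c_1$, the function $g=c_1\tau^{k-1}\omega P_1$ meets the first two requirements, and $\|\nabla g\|_*\ge c'\tau^N-C\tau^{N+1}$. Scaling $g$ down gives equality. ∎

A set $A\subset\mathbb R^p$ is *unisolvent* for $\mathcal P_N$ if interpolation on $A$ is uniquely solvable. An example is $\{\mathbf j\in\mathbb N_0^p:|\mathbf j|\le N\}$.

**Theorem 4 (Best Rate With $m$ Tasks).**

(a) Every sequence with at most $m$ distinct optima has $V_T\ge cT^{1/(N+2)}$.

(b) Fix a set $A\ni0$ that is unisolvent for $\mathcal P_N$. If the optima cycle through $\theta^0+\rho A$ with $0<\rho\le1$, then
$$V_T\approx\min\big\{\sqrt T,\ \rho^{-2}+\rho^N\sqrt T\big\}.$$
In particular, $V_T\approx T^{1/(N+2)}$ for $\rho=T^{-1/(2N+4)}$.

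*Proof.* (a) Apply Lemma 9 with $\tau=T^{-1/(2N+4)}$. The pair $(T,\tau g)$ is admissible. Its value is at least $\min\{\tau^{-2},c^2T\tau^{2N+2}\}$, and $T\tau^{2N+2}=\tau^{-2}=T^{1/(N+2)}$.

(b) Let $(b,g)$ be admissible with value $v$. If $b<m$, then $v\le m$. Otherwise $|g|\le Cb^{-1/2}$ at each optimum. Consider the Taylor polynomial of degree $N$ of $a\mapsto g(\theta^0+\rho a)$ at $0$. By (1), the remainder and its gradient are $\lesssim\rho^{N+1}v^{-1/2}$ on $A$. Unisolvence bounds the coefficients of this polynomial by its values on $A$, so
$$\rho\,|\nabla g(\theta_t^*)|\lesssim b^{-1/2}+\rho^{N+1}v^{-1/2}.$$
Squaring and summing gives $v\lesssim\rho^{-2}+T\rho^{2N}/v$. Together with $V_T\lesssim\sqrt T$, this proves the upper bound.

For the lower bound we use two test functions, both with $b=T$. For $v=\min\{\rho^{-2},\sqrt T\}$, the function $c\sqrt{v/T}\,\omega(\theta)(\theta-\theta^0)_1$ is admissible and has value at least $c'v$.

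Next, take a nonzero $P\in\mathcal P_{N+1}$ vanishing on $A$. By unisolvence, $\nabla P$ does not vanish on all of $A$. If $v=\rho^N\sqrt T\ge1$, then
$$c\,v^{-1/2}\omega(\theta)\,\rho^{N+1}P\big((\theta-\theta^0)/\rho\big)$$
is admissible. It has $\mathcal H$-norm at most $v^{-1/2}$ and gradient sum at least $c'T\rho^{2N}/v=c'v$. ∎

By Theorems 1, 2, and 4, the following numbers of tasks are necessary and sufficient for each rate.

| Regret, up to logarithms | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $T^{1/5}$ |
|---|---|---|---|---|
| Tasks for $p=1$ | 1 | 2 | 3 | 4 |
| Tasks for $p=5$ | 1 | 6 | 21 | 56 |

The optimal spacing depends on $T$. For fixed $\rho$, the rate eventually returns to $\sqrt T$, reduced by the factor $\rho^N$. The order of the tasks also matters. If the first $b$ episodes share one task, part (a) applied to that prefix gives $V_T\ge c\sqrt b$. Running a fixed number of tasks one after another, for equal times, therefore forfeits the gain.

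Standard optimistic analyses, including those in [1], [2], bound $r_t$ by confidence widths whose squares have a polylogarithmic sum. They thus imply $\sum_tr_t^2\lesssim1$. This property alone costs one step in the table.

**Theorem 5 (Price of Optimism).** Let Assumptions 1–3 hold, let $N\ge1$ and $H\ge1$, and let the sequence cycle through any $m$ tasks. There is a neighbor $f'$ such that every learner with $\mathbb E_f\sum_tr_t^2\le H$ has
$$1+\mathcal R(f,f')\ge cT^{1/(N+1)}/H .$$
For the optimally spaced tasks of Theorem 4(b), the rule of Section III-B has $\mathcal R(f,f')\lesssim T^{1/(N+2)}$ on the same pair.

*Proof.* Apply Lemma 9 with $\tau=T^{-1/(2N+2)}$. Then $(T,g)$ is admissible with gradient sum $c^2\tau^{-2}$. Each task has frequency at least $1/(2m)$, so $|\mathrm Dg(\theta_t^*)|\le C\tau^N\le C\tau$. Taylor's formula and Assumption 2 give
$$g(\theta_t)^2\le C\big(g(\theta_t^*)^2+\tau^2r_t+r_t^2\big).$$
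Either $\mathbb E_fR_T>\tau^{-2}$, or Lemma 8 applies with $M=CH$. This proves the lower bound.

The optima of $f'$ move by at most $C\tau$, which is polynomially smaller than $T^{-1/(2N+4)}$. The last claim follows from Lemma 4 and Theorem 1. ∎

### C. Many Random Tasks

With enough tasks, no special spacing is needed.

**Theorem 6 (Random Tasks).** Let $m\le T$ optima be drawn independently from a fixed density on a box $\Theta_0\subset\Theta$ that is bounded above and away from zero. Let the sequence cycle through them.

(a) If $m\sim\frac1{p!}\big(\lambda\log T/\log\log T\big)^p$ for a fixed $\lambda>0$, then, in probability,
$$\frac{\log V_T}{\log T}\longrightarrow\begin{cases}1/2,&\lambda\le1/2,\\ 1-\lambda,&1/2\le\lambda\le1,\\ 0,&\lambda\ge1.\end{cases}$$

(b) If $m\ge(\log T)^{2p+2}$, then $V_T\lesssim1$ with probability tending to one.

*Proof.* Write $\|P\|_\infty$ for the supremum over $\Theta_0$.

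(a) Let $N_0=\lambda\log T/\log\log T$. For $N\sim aN_0$, we have $N!=T^{a\lambda+o(1)}$, while $C^N$ and $(\log N)^N$ are $T^{o(1)}$. The Remez inequality of [22] states that $\|P\|_\infty\le(4p|\Theta_0|/|E|)^N\sup_E|P|$ for $P\in\mathcal P_N$ and $E\subset\Theta_0$ of positive measure. For a random optimum and $P\ne0$, it gives
$$\Pr\big(|P(\theta^*)|\le(\log N)^{-N}\|P\|_\infty\big)\le C/\log N. \tag{6}$$

*Upper bound.* Fix $\eta\in(0,1)$ and let $N=\lfloor(1-\eta)N_0\rfloor$, so that $\dim\mathcal P_N\le(1-\eta/2)m$. We count vertices, as in the scenario approach [23]. The polytope
$$\{P\in\mathcal P_N:\ |P(\theta_i^*)|\le1\text{ for }i\le m\}$$
is almost surely bounded, and $\|P\|_\infty$ is maximized at a vertex. A vertex interpolates signs at $\dim\mathcal P_N$ of the points, which leaves at most $4^m$ choices. For each choice, the interpolant is independent of the remaining points. By (6), the maximum exceeds $(\log N)^N$ with probability at most $4^m(C/\log N)^{\eta m/2}\to0$.

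Outside this event, $\|P\|_\infty\le T^{o(1)}\max_i|P(\theta_i^*)|$ on $\mathcal P_N$. An admissible pair with $b<m$ has value at most $m$. If $b\ge m$, then $|g|\le\sqrt{2m/b}$ at all optima, and Lemma 1(a) with Markov's inequality gives
$$\|g\|_{C^1(\Theta_0)}\le T^{o(1)}\big(b^{-1/2}+T^{-(1-\eta)\lambda/2}\big).$$
Hence $V_T\le T^{o(1)}(1+T^{1-(1-\eta)\lambda})$. Since $\eta$ is arbitrary and $V_T\lesssim\sqrt T$, the upper bound follows.

*Lower bound.* Let $N\sim N_0$ be least with $\dim\mathcal P_N\ge m$. Using only $\theta_2^*,\dots,\theta_m^*$, choose $P\in\mathcal P_N$ that vanishes at these points and has $\|P\|_\infty=1$. Expansion in Chebyshev polynomials shows that its coefficients are at most $C^N$. By (6), $|P(\theta_1^*)|\ge T^{-o(1)}$ with probability tending to one. The function $g=\omega(\theta)(\theta-\theta_1^*)_1P(\theta)$ then vanishes at all optima and satisfies
$$\|g\|_{\mathcal H}^2\le T^{\lambda+o(1)},\qquad\|g\|_\Theta^2\le T^{o(1)},\qquad\sum_{t\le T}|\nabla g(\theta_t^*)|^2\ge T^{1-o(1)} .$$
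Let $\bar\lambda=\max\{\lambda,1/2\}$. Multiplying $g$ by $T^{-\bar\lambda/2-o(1)}$ gives an admissible pair of value at least $T^{1-\bar\lambda-o(1)}$. Together with $V_T\ge1$, this proves (a).

(b) Let $m_0=\lceil(\log T)^{2p+2}\rceil$. Partition $\Theta_0$ into congruent cells of diameter about $c/\log^2T$. A block of $m_0$ consecutive optima misses a given cell with probability at most $\exp(-c'\log^2T)$. So, with probability tending to one, every block meets every cell. Markov's inequality then gives $\|P\|_\infty\le2\max_{\text{block}}|P|$ on $\mathcal P_{N_T}$.

An admissible pair with $b<m_0$ has value at most $m_0$. If $b\ge m_0$, then $\sum g(\theta_t^*)^2\le2m_0/b$ on some block. Lemma 1(a) and Markov's inequality give $\|g\|_{C^1(\Theta_0)}^2\lesssim1/b$, so the value is $\lesssim1$. ∎

In case (b), under Assumptions 1 and 2, the hierarchical surrogate has polylogarithmic regret by Theorem 1, even with mean-only tuning. On the same tasks, Theorem 3 gives a lower bound of order $\sqrt T$ for every cost-only method.

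## V. Conclusions

For tasks with regular optima that are sensitive to disturbances, we characterized the regret of multi-task controller tuning up to polylogarithmic factors. The $\sqrt T$ rate of [1] is optimal for one task and cannot be improved with cost-only feedback. With trajectory data and interleaved tasks, it improves to $T^{1/(N+2)}$ at best for a fixed number of tasks, and to a polylogarithm for many well-spread tasks.

We did not optimize the logarithmic powers or the constants, which can be exponential in $K$ and in $B^2/\sigma^2$. The lower bounds concern the model class of [1], in which the whole closed-loop map is unknown. A learner that knows the control law and models only the plant may do better. That setting, kernels of finite smoothness, and the nonsmooth feedback laws of constrained predictive control remain open.
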